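# Category Totals Free the Subsample Size from the Number of Categories in Softmax Regression with Bounded Odds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For softmax regression with a fixed number $K+1$ of categories and $d$ covariates, Yao, Zou and Wang found the subsampling probabilities that minimize the asymptotic mean squared prediction error of the weighted subsample estimator. We improve on this minimum by a factor of order $K$ when the categories are balanced and the fitted log-odds are bounded. Our estimator computes the linear part of the log-likelihood exactly, from category totals obtained in one pass, and subsamples only the remainder. Suppose it is fitted over a compact convex set that contains the full data fit and has bounded log-odds. Then its expected relative prediction error is $O(d/n)$ for every subsample size $n$, every $K$ and arbitrary covariates. In this setting, with $d$ and $K+1$ even, the minimax error over sequential designs and all estimators is of order $\min(1,d/n)$ with the totals and $\min(1,Kd/n)$ without them. For the unrestricted estimator, we give a finite sample approximation to the distribution of the prediction error and derive optimal probabilities that are invariant to model constraints. The subsample size needed for this approximation depends on $d$, leverage, sampling weights, balance and conditioning, but not otherwise on $K$.

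*Keywords:* Mean squared prediction error, Minimax rate, Model constraints, Optimal subsampling probabilities, Softmax regression.

## 1. Introduction

Softmax regression is most expensive when both the number of observations and the number of categories are large. Subsampling addresses the first difficulty, but the usual subsample must contain enough observations from each category, so its size grows with the second. Yao, Zou and Wang [1, Theorems 3 and 4] obtained the limiting distribution of the mean squared prediction error of the weighted subsample estimator and minimized its mean over the subsampling probabilities. We show that, for balanced categories and bounded log-odds, one inexpensive summary of the full data lowers this minimum by a factor proportional to the number of categories.

Optimal subsampling originates in [2] for logistic regression and was extended to softmax regression in [3]. Later gains have come from sampled conditional likelihoods [4, 5] and from stratification [6]. A prediction criterion is also used for rare events in [7], where nonasymptotic prediction bounds in diverging dimension are listed as future work. The closest methods use full data summaries. Moment-assisted subsampling [8] combines the subsample score with full data moments, and one-step corrections [9, 10] use the full data gradient. Their theory is for a fixed dimension, and they start from a subsample maximum likelihood estimator. In a softmax model with an intercept, that estimator does not exist unless every category is sampled. Our improvement over these methods concerns the number of categories, which may greatly exceed the subsample size.

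Let $\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^N$ be the full data, where $\mathbf x_i\in\mathbb R^d$ and $\mathbf y_i$ is the indicator vector of a category in $\{0,\dots,K\}$, $K\ge1$. The model probabilities and the log-likelihood are
$$
p_{ik}(\boldsymbol\beta)=\frac{\exp(\mathbf x_i^\top\boldsymbol\beta_k)}{\sum_{l=0}^K\exp(\mathbf x_i^\top\boldsymbol\beta_l)},\qquad
\ell(\boldsymbol\beta)=\frac1N\sum_{i=1}^N\sum_{k=0}^K y_{ik}\ln p_{ik}(\boldsymbol\beta).
$$
Adding a common vector to all $\boldsymbol\beta_k$, which we call a shift, changes neither. A model constraint selects one representative modulo shifts. Let $\hat{\boldsymbol\beta}$ be a full data maximum likelihood estimator (MLE), let $\hat p_{ik}=p_{ik}(\hat{\boldsymbol\beta})$, and let $\mathbf q=N^{-1}\sum_i\mathbf y_i$ be the vector of category frequencies. For positive weights $\omega_k$, define
$$
\mathcal E_\omega(\boldsymbol\beta)=\frac1N\sum_{i=1}^N\sum_{k=0}^K\omega_k\{p_{ik}(\boldsymbol\beta)-\hat p_{ik}\}^2. \tag{1}
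$$
The choice $\omega_k=1$ gives the mean squared prediction error $\mathcal E$ of [1]. The choice $\omega_k=1/q_k$ gives the relative prediction error $\mathcal R$. We have $\mathcal E\le q_{\max}\mathcal R$, and $\mathcal E=\mathcal R/(K+1)$ for balanced categories. The relative scale is the informative one for large $K$, since with bounded log-odds even a constant prediction has $\mathcal E=O(1/K)$.

Our objective function is built from known ideas. It is a difference estimator in the sense of survey sampling [11]. It uses the fact that labels enter the likelihood only through category totals, as in [8, 12]. Its iterated form is the surrogate objective of distributed estimation [13, 14]. The proof of Theorem 1 adapts the stability argument of [15, 16]. Our use of norms weighted by $\mathbf q$ is suggested by the dimension-free analysis of entropic optimal transport in [17]. The contributions here are the error bounds and distributional approximation that are uniform in $K$, the matching lower bounds, and the resulting improvement on the optimum of [1]. The constants deteriorate when the categories are nearly separated, and we claim no gain in that case.

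Section 2 defines the estimator and finds the minimax errors with and without category totals under bounded log-odds. Section 3 treats the distribution of the prediction error and the optimal probabilities. Section 4 gives a multi-step algorithm. The appendix contains the assumptions and proofs. The paper is theoretical and reports no numerical experiments.

Throughout, the full data are fixed and the model need not be correctly specified. Unless stated otherwise, indices $J_1,\dots,J_n$ are drawn independently with probabilities $\pi_i>0$. We write
$$
w_i=\frac1{N\pi_i},\qquad \langle f\rangle=\frac1N\sum_{i=1}^Nf_i,\qquad \langle f\rangle_n=\frac1n\sum_{j=1}^nw_{J_j}f_{J_j},
$$
so that $\mathbb E\langle f\rangle_n=\langle f\rangle$. We put $\boldsymbol\Sigma=\langle\mathbf x\mathbf x^\top\rangle$. The letters $c$ and $C$ denote positive absolute constants.

## 2. Subsampling with Category Totals

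By the *category totals* we mean $\mathbf q$ and $\langle\mathbf y\otimes\mathbf x\rangle$. Each observation contributes to one category, so the totals take $O(Nd)$ operations to compute. A direct evaluation of $\ell$ takes $O(NKd)$ operations.

### 2.1. The Anchored Estimator

Before sampling, assign to each observation a probability vector $\mathbf a_i$, called its anchor. Define
$$
\ell_a^*(\boldsymbol\beta)=\langle(\mathbf y-\mathbf a)\otimes\mathbf x\rangle^\top\boldsymbol\beta-\langle f(\boldsymbol\beta)\rangle_n,\qquad
f_i(\boldsymbol\beta)=\ln\sum_{l=0}^K e^{\mathbf x_i^\top\boldsymbol\beta_l}-(\mathbf a_i\otimes\mathbf x_i)^\top\boldsymbol\beta. \tag{2}
$$
This function is concave and unbiased for $\ell$. Both terms are invariant under shifts, so the objective does not depend on the model constraint. We call a maximizer $\tilde{\boldsymbol\beta}$ an anchored estimator.

The anchors $\mathbf a_i=\mathbf y_i$ give exactly the estimator of [1]. With $\mathbf a_i=\mathbf q$, the objective uses only the category totals and the sampled covariates.

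**Theorem 1.** *Suppose Assumptions 1 and 2 in Appendix A hold. In particular, $\mathcal B$ is a compact convex set containing $\hat{\boldsymbol\beta}$ on which $B^{-1}\le p_{ik}(\boldsymbol\beta)/q_k\le B$. Let $\pi_i=1/N$, and let $\tilde{\boldsymbol\beta}$ maximize (2) over $\mathcal B$. Then, for every $n\ge1$,*
$$
\mathbb E\,\mathcal R(\tilde{\boldsymbol\beta})\le\frac{4B^2\chi^2d}{n},\qquad
\chi^2=\max_i\max_{\boldsymbol\beta\in\mathcal B}\sum_{k=0}^K\frac{\{p_{ik}(\boldsymbol\beta)-a_{ik}\}^2}{q_k}.
$$
*For $\mathbf a_i=\mathbf y_i$ we have $\chi^2\le B+1/q_{\min}$. For $\mathbf a_i=\mathbf q$ we have $\chi^2\le B-1$, and hence*
$$
\mathbb E\,\mathcal R(\tilde{\boldsymbol\beta})\le\frac{4B^2(B-1)d}{n}. \tag{3}
$$

No moment or leverage condition on the covariates is needed. For an example of $\mathcal B$, let $\mathbf x_i=(1,\mathbf z_i^\top)^\top$ with $\|\mathbf z_i\|\le1$, and write $\boldsymbol\beta_k=(\alpha_k,\mathbf b_k^\top)^\top$. The constraints $|\alpha_k-\ln q_k|+\|\mathbf b_k\|\le b$ give $B=e^{2b}$ for every $K$.

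### 2.2. Comparison between Subsampling with and without Category Totals

For balanced categories, the two bounds in Theorem 1 differ by a factor of order $K$. We now show that both are sharp.

For a finite set $\mathcal X$ spanning $\mathbb R^d$, let
$$
\mathcal B(\mathcal X)=\{\boldsymbol\beta:\ \boldsymbol\beta_0=\mathbf 0,\ |\mathbf x^\top(\boldsymbol\beta_k-\boldsymbol\beta_l)|\le1\text{ for all }\mathbf x\in\mathcal X\text{ and all }k,l\}.
$$
Let $\mathcal D(\mathcal X)$ consist of the data sets, of any size, that satisfy Assumption 1 and have covariates in $\mathcal X$, equal category counts and an MLE in $\mathcal B(\mathcal X)$.

A *sequential design* makes $n$ draws with replacement. Draw $j$ selects observation $i$ with probability proportional to a positive function $t_j(\mathbf x_i,\mathbf y_i)$. It reveals the pair $(\mathbf x_i,\mathbf y_i)$, but not the normalizing constant. The function $t_j$ and the final estimator may depend on $\mathcal X$, $N$, the preceding draws and independent randomization. Define
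$$
r_n=\sup_{\mathcal X}\ \inf_{\text{design, estimator}}\ \sup_{\mathcal D(\mathcal X)}\mathbb E\,\mathcal R .
$$
Define $r_n^+$ in the same way, but allow the design and the estimator to use the category totals as well.

**Theorem 2.** *If $d$ and $K+1$ are even, then for every $n\ge1$,*
$$
c\min\Big(1,\frac{Kd}n\Big)\le r_n\le C\min\Big(1,\frac{Kd}n\Big),\qquad
c\min\Big(1,\frac dn\Big)\le r_n^+\le C\min\Big(1,\frac dn\Big).
$$
*The upper bounds are attained by uniform subsampling, with anchors $\mathbf y_i$ and $\mathbf q$ respectively.*

The first lower bound allows response-dependent probabilities chosen from a pilot sample. It covers weighted and conditional likelihood estimators that use the probabilities only up to a common factor. Probabilities built from $\hat{\boldsymbol\beta}$ itself lie outside this framework and are covered by Theorem 4.

## 3. Optimal Subsampling Probabilities for the Anchored Estimator

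In this section, (2) is maximized without restriction, and no lower bound on the individual fitted probabilities is imposed. Let $\boldsymbol\phi_i=\operatorname{diag}(\hat{\mathbf p}_i)-\hat{\mathbf p}_i\hat{\mathbf p}_i^\top$, and define
$$
\mathbf M=\langle\boldsymbol\phi\otimes\mathbf x\mathbf x^\top\rangle,\qquad
\boldsymbol\Omega=\langle\{\boldsymbol\phi\operatorname{diag}(\omega)\boldsymbol\phi\}\otimes\mathbf x\mathbf x^\top\rangle,\qquad
\mathbf h_i=\boldsymbol\Omega^{1/2}\mathbf M^+\{(\mathbf a_i-\hat{\mathbf p}_i)\otimes\mathbf x_i\},
$$
where $\mathbf M^+$ is the Moore–Penrose inverse. Put
$$
\mathbf Z=\sqrt n(\langle\mathbf h\rangle_n-\langle\mathbf h\rangle),\qquad
\mathbf V=\operatorname{Cov}(\mathbf Z),\qquad
\tau=\tau(\mathbf a,\pi)=\operatorname{tr}\mathbf V=\langle w\|\mathbf h\|^2\rangle-\|\langle\mathbf h\rangle\|^2 .
$$

The required subsample size involves the quantities
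$$
R^2=\max_i\mathbf x_i^\top\boldsymbol\Sigma^{-1}\mathbf x_i,\qquad \bar w=\max_iw_i,\qquad
\Lambda=\max_{i,k}\frac{\hat p_{ik}}{q_k},\qquad A=\max\Big(\Lambda,\max_{i,k}\frac{a_{ik}}{q_k}\Big).
$$
It also involves a number $\lambda\in(0,1]$ such that
$$
\mathbf M\succeq\lambda\{\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^\top\}\otimes\boldsymbol\Sigma. \tag{4}
$$
Such a number exists under Assumption 1, because the null space of each matrix consists of the shifts. Let $\omega_+$ and $\omega_-$ be the largest and smallest of the numbers $\omega_kq_k$, and set $\gamma=\Lambda\omega_+/(\lambda\omega_-)$. Thus $\gamma=\Lambda/\lambda$ for $\mathcal R$, and also for $\mathcal E$ when the categories are balanced.

The anchors have *softmax form* if $a_{ik}\propto\exp(\alpha_k+\mathbf x_i^\top\mathbf b_k)$ for some $\alpha_k$ and $\mathbf b_k$. This includes $\mathbf a_i=\mathbf q$. Set $v_n=d\ln(n+1)$ for such anchors, and $v_n=d\ln(n+1)+\ln(K+1)$ otherwise.

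**Theorem 3.** *Suppose Assumption 1 in Appendix A holds, that is, all categories occur, $\boldsymbol\Sigma$ is nonsingular and the MLE exists. Let $\varepsilon,\delta\in(0,1)$ and*
$$
n\ge C\,\frac{\gamma\bar wR^2\Lambda^4A^2}{\lambda^4\varepsilon^2}\{v_n+\ln(1/\delta)\}. \tag{5}
$$
*On an event $\mathcal G$ of probability at least $1-\delta$, the maximizer $\tilde{\boldsymbol\beta}$ exists, is unique up to shifts, and satisfies*
$$
(1-\varepsilon)^2\|\mathbf Z\|^2\le n\,\mathcal E_\omega(\tilde{\boldsymbol\beta})\le(1+\varepsilon)^2\|\mathbf Z\|^2. \tag{6}
$$
*Define $\tilde{\boldsymbol\beta}$ arbitrarily off $\mathcal G$. If $\tau>0$ and $L=2\max_iw_i\|\mathbf h_i\|/\sqrt{n\tau}$, then*
$$
(1-\varepsilon)^2\Big\{1-\sqrt{\delta(3+L^2)}\Big\}\tau\le n\,\mathbb E\{\mathcal E_\omega(\tilde{\boldsymbol\beta})1_{\mathcal G}\}\le(1+\varepsilon)^2\tau. \tag{7}
$$
*Moreover, for $\mathbf z\sim\mathbb N(\mathbf 0,\mathbf I)$ and every 1-Lipschitz function $F:\mathbb R\to[-1,1]$,*
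$$
\Big|\mathbb EF\Big(\sqrt{n\mathcal E_\omega(\tilde{\boldsymbol\beta})/\tau}\Big)-\mathbb EF\Big(\sqrt{\mathbf z^\top\mathbf V\mathbf z/\tau}\Big)\Big|\le\varepsilon+2\delta+CL^{1/3}. \tag{8}
$$

If $B^{-1}\le\hat p_{ik}/q_k\le B$, then $\Lambda\le B$ and we may take $\lambda=1/B$. Suppose also that the categories are balanced, $\mathbf a_i=\mathbf q$, $R^2=O(d)$, and $B$ and $\bar w$ are bounded. For $\mathcal E$ or $\mathcal R$, condition (5) then asks for $n$ of order $\varepsilon^{-2}d\{d\ln(n+1)+\ln(1/\delta)\}$, whatever the values of $K$ and $N$. This requirement is quadratic in $d$, and we do not claim that it is optimal.

**Remark 1.** For $\mathbf a_i=\mathbf y_i$ and $\omega_k=1$, the variable $\mathbf z^\top\mathbf V\mathbf z$ has the law obtained in [1, Theorem 3]. For fixed $K$ and $d$, the restrictions on $R$ and $\bar w$ can be replaced by the conditions used there. Specifically, let $n\to\infty$ along a sequence of data sets for which the information matrix under the constraint $\boldsymbol\beta_0=\mathbf 0$ has a positive definite limit. Suppose $\langle\|\mathbf x\|^3\rangle$, $\langle w\rangle$, $\langle w\|\mathbf x\|^4\rangle$ and, for some $\iota>0$, $\langle w^{1+\iota}\|\mathbf x\|^{2+\iota}\rangle$ are bounded. Then, for arbitrary anchors, $n\mathcal E(\tilde{\boldsymbol\beta})$ and $\mathbf z^\top\mathbf V\mathbf z$ have the same asymptotic distribution.

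By (7), the natural design criterion is $\tau$. The optimum in [1, Theorem 4] is $\inf_\pi\tau(\mathbf y,\pi)$ with $\omega_k=1$.

**Theorem 4.** *Under Assumption 1,*
$$
\inf_\pi\tau(\mathbf a,\pi)=\langle\|\mathbf h\|\rangle^2-\|\langle\mathbf h\rangle\|^2 .
$$
*If all $\mathbf h_i$ are nonzero, the infimum is attained by*
$$
\pi_i^{\mathrm{opt}}=\frac{\|\boldsymbol\Omega^{1/2}\mathbf M^+\{(\mathbf a_i-\hat{\mathbf p}_i)\otimes\mathbf x_i\}\|}{\sum_{j=1}^N\|\boldsymbol\Omega^{1/2}\mathbf M^+\{(\mathbf a_j-\hat{\mathbf p}_j)\otimes\mathbf x_j\}\|}, \tag{9}
$$
*and these probabilities do not depend on the model constraint. If $\Lambda q_{\max}\le1/2$, then for every $\pi$,*
$$
\tau(\mathbf q,\pi)\le4\gamma(\Lambda-1)q_{\max}\,\tau(\mathbf y,\pi). \tag{10}
$$
*In particular, for the mean squared prediction error with balanced categories and $K+1\ge2\Lambda$,*
$$
\inf_\pi\tau(\mathbf q,\pi)\le\frac{4\Lambda(\Lambda-1)}{\lambda(K+1)}\,\inf_\pi\tau(\mathbf y,\pi). \tag{11}
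$$

Unlike the minimax comparison in Theorem 2, inequality (11) holds for each individual data set that meets its conditions. To control $\bar w$ in (5), one can use $(1-\alpha)\pi_i^{\mathrm{opt}}+\alpha/N$ with $0<\alpha<1$. This choice has $\bar w\le1/\alpha$ and $\tau\le\langle\|\mathbf h\|\rangle^2/(1-\alpha)-\|\langle\mathbf h\rangle\|^2$.

## 4. Practical Implementation

The probabilities (9) involve $\hat{\boldsymbol\beta}$ and serve as a benchmark. We do not analyze a plug-in version. Instead, we use a pilot fit to update the anchors, which improves the order of the error.

**Algorithm 1** Multi-Step Anchored Subsampling

(i) Compute the category totals, set $\mathbf a_i=\mathbf q$, and fix probabilities $\pi_i$.

(ii) For $s=1,\dots,m$, draw a new independent subsample of size $n$, and let $\tilde{\boldsymbol\beta}^{(s)}$ maximize (2) over $\mathcal B$. If $s<m$, replace the anchors by $a_{ik}=p_{ik}(\tilde{\boldsymbol\beta}^{(s)})$ and recompute the first term of (2).

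(iii) Return $\tilde{\boldsymbol\beta}^{(m)}$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, with $\mathcal B$ and $B$ as in Theorem 1. Let $\kappa=\max_iw_i\mathbf x_i^\top\boldsymbol\Sigma^{-1}\mathbf x_i$ and $\delta\in(0,1)$. If $n\ge8\kappa\ln(md/\delta)$, there is an event $\mathcal G$ of probability at least $1-\delta$ such that*
$$
\mathbb E\{\mathcal R(\tilde{\boldsymbol\beta}^{(m)})1_{\mathcal G}\}\le(B-1)\Big(\frac{4B^4\kappa}{n}\Big)^m .
$$

**Remark 2.** Uniform probabilities give $\kappa=R^2$. The probabilities $\pi_i=(1+\mathbf x_i^\top\boldsymbol\Sigma^{-1}\mathbf x_i/d)/(2N)$ cost $O(Nd^2)$ operations and give $\kappa\le2d$. Evaluating (2) and its gradient costs $O(nKd)$. Each anchor update costs $O(NKd)$, the same as computing the pilot residuals in the algorithm of [1]. Two steps with $\kappa\le 2d$ and bounded $B$ therefore give an error bound of order $(d/n)^2$. The order $n^{-2}$ is known for one-step corrections in fixed dimension [9, 10]. Here it holds uniformly in $K$, including when $n<K$.

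## Appendix A. Assumptions and Theoretical Proofs

### Assumptions

**Assumption 1.** Every $q_k$ is positive, $\boldsymbol\Sigma$ is nonsingular, and $\ell$ has a maximizer.

**Assumption 2.** The set $\mathcal B$ is compact and convex and contains a maximizer $\hat{\boldsymbol\beta}$ of $\ell$. For all $i$, $k$ and $\boldsymbol\beta\in\mathcal B$, we have $B^{-1}\le p_{ik}(\boldsymbol\beta)/q_k\le B$.

Assumption 1 gives the score equation $\langle(\mathbf y-\hat{\mathbf p})\otimes\mathbf x\rangle=\mathbf 0$.

For an increment $\Delta=(\Delta_0,\dots,\Delta_K)$, write $u_{ik}=\mathbf x_i^\top\Delta_k$. For a probability vector $\mathbf p$, write $\operatorname{Var}_{\mathbf p}(\mathbf u)=\min_t\sum_kp_k(u_k-t)^2$. The second derivative of $f_i$ at $\boldsymbol\beta$ in direction $\Delta$ is $\operatorname{Var}_{\mathbf p_i(\boldsymbol\beta)}(\mathbf u_i)$. Under Assumption 2,
$$
B^{-1}\operatorname{Var}_{\mathbf q}(\mathbf u)\le\operatorname{Var}_{\mathbf p_i(\boldsymbol\beta)}(\mathbf u)\le B\operatorname{Var}_{\mathbf q}(\mathbf u),\qquad\boldsymbol\beta\in\mathcal B. \tag{A.1}
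$$

For any scalars $b_i$, the number $\|\sum_ib_i\mathbf h_i\|^2$ equals $\Delta^\top\boldsymbol\Omega\Delta$ for every solution of $\mathbf M\Delta=\sum_ib_i(\mathbf a_i-\hat{\mathbf p}_i)\otimes\mathbf x_i$. Indeed, solutions exist and differ by shifts, which $\boldsymbol\Omega$ annihilates. This number is therefore unchanged by a change of model constraint or an invertible linear transformation of the covariates. Except in the proofs of Theorem 2 and Remark 1, we accordingly take $\boldsymbol\Sigma=\mathbf I$.

### Proof of Theorem 1

*Proof.* Fix a rule for choosing among maximizers, and fix $j$. Replace $J=J_j$ by an independent copy $J'$, and let $\tilde{\boldsymbol\beta}'$ be the resulting estimator. For $\Delta=\tilde{\boldsymbol\beta}'-\tilde{\boldsymbol\beta}$, put $s_i^2=\operatorname{Var}_{\mathbf q}(\mathbf u_i)$. Let $Q$ and $Q'$ be the sums of $s_i^2$ over the original and modified subsamples. Define
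$$
X=f_J(\tilde{\boldsymbol\beta}')-f_J(\tilde{\boldsymbol\beta})+f_{J'}(\tilde{\boldsymbol\beta})-f_{J'}(\tilde{\boldsymbol\beta}').
$$
Optimality on the convex set $\mathcal B$ and (A.1) give $n\{\ell_a^*(\tilde{\boldsymbol\beta})-\ell_a^*(\tilde{\boldsymbol\beta}')\}\ge Q/(2B)$. Add the corresponding inequality for the modified subsample. The linear term and the common draws cancel, leaving
$$
X\ge(Q+Q')/(2B). \tag{A.2}
$$

Let $\nu=\mathbf x_J^\top(\sum_l\mathbf x_{J_l}\mathbf x_{J_l}^\top)^+\mathbf x_J$ be the leverage of draw $j$, and let $\nu'$ be its counterpart in the modified subsample. Leverages sum to at most $d$, so exchangeability gives $\mathbb E\nu=\mathbb E\nu'\le d/n$. For every $\mathbf v$, we have $(\mathbf v^\top\mathbf x_J)^2\le\nu\sum_l(\mathbf v^\top\mathbf x_{J_l})^2$. Apply this to $\mathbf v=\Delta_k-\sum_lq_l\Delta_l$ and average with weights $q_k$. This yields $s_J^2\le\nu Q$, and likewise $s_{J'}^2\le\nu'Q'$.

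The derivative of $f_i$ in direction $\Delta$ is $\{\mathbf p_i(\boldsymbol\beta)-\mathbf a_i\}^\top\mathbf u_i$. The entries of $\mathbf p_i(\boldsymbol\beta)-\mathbf a_i$ sum to zero, so the Cauchy–Schwarz inequality bounds its absolute value by $\chi s_i$ on $\mathcal B$. Hence
$$
X\le\chi(s_J+s_{J'})\le\chi\sqrt{(\nu+\nu')(Q+Q')}.
$$
Together with (A.2), this gives $X\le2B\chi^2(\nu+\nu')$.

By symmetry and independence, $\mathbb EX=2\mathbb E\{\langle f(\tilde{\boldsymbol\beta})\rangle-f_{J_j}(\tilde{\boldsymbol\beta})\}$. Averaging over $j$ gives
$$
\mathbb E\{\ell_a^*(\tilde{\boldsymbol\beta})-\ell(\tilde{\boldsymbol\beta})\}\le2B\chi^2d/n .
$$
Since $\mathbb E\ell_a^*(\tilde{\boldsymbol\beta})\ge\mathbb E\ell_a^*(\hat{\boldsymbol\beta})=\ell(\hat{\boldsymbol\beta})$, the same bound holds for $\mathbb E\{\ell(\hat{\boldsymbol\beta})-\ell(\tilde{\boldsymbol\beta})\}$.

For positive $p$ and $p'$, Taylor's theorem gives $p\ln(p/p')-p+p'\ge(p-p')^2/\{2\max(p,p')\}$. With the score equation, this implies
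$$
\ell(\hat{\boldsymbol\beta})-\ell(\tilde{\boldsymbol\beta})=\Big\langle\sum_k\hat p_k\ln\frac{\hat p_k}{p_k(\tilde{\boldsymbol\beta})}\Big\rangle\ge\frac{\mathcal R(\tilde{\boldsymbol\beta})}{2B},
$$
which proves the general bound. The two bounds on $\chi^2$ follow by expanding the square and using $\sum_kp_{ik}^2/q_k\le B$. □

### Proof of Theorem 2

*Proof.* On $\mathcal B(\mathcal X)$, Assumption 2 holds with $B=e$, and $\mathcal R\le e^2$. Theorem 1 gives the upper bounds.

The lower bounds use Assouad's method; see [18]. Let $\epsilon\in(0,1/4]$ be rational. We construct data sets indexed by $\sigma\in\{-1,1\}^m$ by specifying the mass of each cell $(\mathbf x,k)$. All masses are rational, so a common $N$ realizes them. The cells form $m$ disjoint groups, and $\sigma_s$ affects only group $s$.

*Without totals.* Take $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_d\}$. Split the coordinates and the categories into consecutive pairs. The products of these pairs form $m=d(K+1)/4$ groups of four cells. Give the cell $(\mathbf e_j,k)$ in group $s$ the mass
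$$
\frac{1+(-1)^{j+k}\epsilon\sigma_s}{d(K+1)}.
$$
Both margins are uniform. The model is saturated, so the fitted ratio $\hat p_k/q_k$ in this cell is $1+(-1)^{j+k}\epsilon\sigma_s$. All log-odds are at most $\ln(5/3)<1$ in absolute value.

*With totals.* Take $m=d/2$ and $\theta_s=(1+\epsilon\sigma_s)/2\in[3/8,5/8]$. Group $s$ consists of the cells with $\mathbf x=\mathbf e_{2s-1}+z\mathbf e_{2s}$, $z\in\{-1,0,1\}$. Their masses are
$$
\frac{\theta_s+(-1)^kz/8}{2m(K+1)}\quad(z=\pm1),\qquad\frac{1-\theta_s}{m(K+1)}\quad(z=0).
$$
The categories are balanced. Coordinates $2s-1$ and $2s$ of $\langle y_k\mathbf x\rangle$ are $1/\{m(K+1)\}$ and $(-1)^k/\{8m(K+1)\}$, so the totals do not depend on $\sigma$. The conditional category frequencies are proportional to $\exp\{(-1)^kzb_s\}$, where $\tanh b_s=1/(8\theta_s)$. They are therefore the fitted probabilities, and $\hat p_k/q_k=1+(-1)^kz/(8\theta_s)$. All log-odds are at most $\ln2<1$ in absolute value.

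*Reduction to testing.* Given an estimator, let $\hat\sigma_s$ be the sign whose vector of fitted ratios in group $s$ is nearest in Euclidean distance to the estimated ratios. In the second construction, use only the cells with $z=\pm1$. In the first construction the two candidate vectors differ by $2\epsilon$ in each cell. In the second they differ by at least $\epsilon/2$ in each cell used, and both covariate values have mass at least $3/(16m)$. If $\hat\sigma_s\ne\sigma_s$, group $s$ thus contributes at least $\epsilon^2/m$ or $3\epsilon^2/(128m)$ to $\mathcal R$, respectively. In both cases,
$$
\mathcal R\ge\frac{\epsilon^2}{50m}\sum_{s=1}^m1\{\hat\sigma_s\ne\sigma_s\}. \tag{A.3}
$$

Flipping $\sigma_s$ multiplies the cell masses by $e^u$, where $u=0$ outside group $s$ and $|u|\le4\epsilon\le1$ inside it. Given the past, the Kullback–Leibler divergence between the two laws of the next draw is
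$$
\ln\mathbb E_\sigma e^u-\mathbb E_\sigma u\le\mathbb E_\sigma u^2\le16\epsilon^2\Pr\nolimits_\sigma(\text{the draw is in group }s).
$$
Let $P_\sigma$ be the law of the whole experiment, and let $\sigma^{(s)}$ be the flipped vector. The chain rule gives $\sum_s\mathrm{KL}(P_\sigma\|P_{\sigma^{(s)}})\le16\epsilon^2n$.

Choose $\epsilon\in[\epsilon_0/2,\epsilon_0]$, where $\epsilon_0=\min\{1/4,\sqrt{m/(32n)}\}$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_\sigma$ and $P_{\sigma^{(s)}}$, averaged over $\sigma$ and $s$, is at most $1/2$. The average probability that $\hat\sigma_s\ne\sigma_s$ is therefore at least $1/4$. By (A.3), some $\sigma$ has $\mathbb E\mathcal R\ge\epsilon^2/200\ge c\min(1,m/n)$. The two values of $m$ give the two lower bounds. □

### Proof of Theorem 3

We work on $\mathcal H=\{\Delta:\sum_kq_k\Delta_k=\mathbf 0\}$, which contains one representative of each increment modulo shifts. Set
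$$
(\Delta,\Gamma)=\sum_kq_k\Delta_k^\top\Gamma_k,\qquad|\Delta|_2^2=(\Delta,\Delta),\qquad|\Delta|_\infty=\max_k\|\Delta_k\|.
$$
For positive semidefinite $d\times d$ matrices $\mathbf U_{kl}=\mathbf U_{lk}$, define $(T_U\Delta)_k=\sum_lq_l\mathbf U_{kl}(\Delta_k-\Delta_l)$. This operator maps $\mathcal H$ into itself, is self-adjoint, and satisfies
$$
(\Delta,T_U\Delta)=\frac12\sum_{k,l}q_kq_l(\Delta_k-\Delta_l)^\top\mathbf U_{kl}(\Delta_k-\Delta_l). \tag{A.4}
$$
If every $\mathbf U_{kl}$ is the identity, the right side equals $|\Delta|_2^2$.

Put $r_{ik}=\hat p_{ik}/q_k$, and let $T$ be the operator with $\mathbf U_{kl}=\langle r_kr_l\mathbf x\mathbf x^\top\rangle$. Then $q_k(T\Delta)_k=(\mathbf M\Delta)_k$, and (4) says that $T\succeq\lambda$ on $\mathcal H$. With $c_{ik}=u_{ik}-\sum_l\hat p_{il}u_{il}$, we have $(T\Delta)_k=\langle r_kc_k\mathbf x\rangle$ and
$$
\|\Delta\|_M^2:=\Delta^\top\mathbf M\Delta=\Big\langle\sum_k\hat p_kc_k^2\Big\rangle,\qquad
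\|\Delta\|_\Omega^2:=\Delta^\top\boldsymbol\Omega\Delta=\Big\langle\sum_k\omega_k\hat p_k^2c_k^2\Big\rangle .
$$

**Lemma 1.** *If $\Delta\in\mathcal H$ and $\xi=T\Delta$, then*
$$
\omega_-|\xi|_2^2\le\|\Delta\|_\Omega^2\le\omega_+\Lambda\|\Delta\|_M^2\le\omega_+\Lambda\lambda^{-1}|\xi|_2^2 .
$$

*Proof.* Since $\boldsymbol\Sigma=\mathbf I$, Bessel's inequality gives $\|\xi_k\|^2\le\langle r_k^2c_k^2\rangle$. Multiply by $\omega_-q_k\le\omega_kq_k^2$ and sum to get the first inequality. The second follows from $\omega_k\hat p_{ik}\le\omega_+\Lambda$. The third follows from $\|\Delta\|_M^2=(\xi,T^{-1}\xi)$. □

The next lemma turns control on average over the categories into control of every category, with no factor depending on $K$.

**Lemma 2.** *If $T_U\succeq\mu>0$ on $\mathcal H$ and $\|\mathbf U_{kl}\|\le b$ for all $k,l$, then $|T_U^{-1}\xi|_\infty\le4b\mu^{-2}|\xi|_\infty$ for every $\xi\in\mathcal H$.*

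*Proof.* By (A.4), $\mu\le b$. Put $\Delta=T_U^{-1}\xi$, so that $|\Delta|_2\le|\xi|_\infty/\mu$. If $q_k>1/2$, then $\|\Delta_k\|\le\sqrt2|\Delta|_2$, which suffices.

Suppose $q_k\le1/2$. Apply (A.4) to the increment $\Gamma_l=(1\{l=k\}-q_k)\mathbf v$, for which $|\Gamma|_2^2=q_k(1-q_k)\|\mathbf v\|^2$. This gives
$$
\sum_{l\ne k}q_l\mathbf U_{kl}\succeq\mu(1-q_k)\mathbf I\succeq(\mu/2)\mathbf I .
$$
The $k$th block of $T_U\Delta=\xi$ reads
$$
\Big(\sum_{l\ne k}q_l\mathbf U_{kl}\Big)\Delta_k=\xi_k+\sum_{l\ne k}q_l\mathbf U_{kl}\Delta_l .
$$
Hence $\|\Delta_k\|\le(2/\mu)(|\xi|_\infty+b|\Delta|_2)\le4b\mu^{-2}|\xi|_\infty$. □

From now on, let $\xi\in\mathcal H$ be the sampling error
$$
\xi_k=q_k^{-1}\{\langle(a_k-\hat p_k)\mathbf x\rangle_n-\langle(a_k-\hat p_k)\mathbf x\rangle\}. \tag{A.5}
$$

**Lemma 3.** *If $0<t\le1/R$ and $nt^2\ge C\bar w\{v_n+\ln(1/\delta)\}$, then with probability at least $1-\delta$,*
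$$
\max_{k,l}\|\langle r_kr_l\mathbf x\mathbf x^\top\rangle_n-\langle r_kr_l\mathbf x\mathbf x^\top\rangle\|\le2\Lambda^2Rt,\qquad|\xi|_\infty\le4At .
$$

*Proof.* Let $\mathcal S$ consist of the sets $\{i:r_{ik}>s\}$, $\{i:r_{ik}r_{il}>s\}$ and $\{i:a_{ik}/q_k>s\}$, for all $k,l$ and $s>0$. Let $\Pi$ be the largest number of distinct traces of $\mathcal S$ on $n$ indices.

Put $g_i=\ln\sum_l\exp(\mathbf x_i^\top\hat{\boldsymbol\beta}_l)$. Sets of the first two kinds are positivity sets of linear combinations of the $d+2$ functions $(\mathbf x_i,g_i,1)$. Such sets have VC dimension at most $d+2$ [19]. By Sauer's lemma they have at most $(n+1)^{d+2}$ traces. The same bound holds for the third kind if the anchors have softmax form. Otherwise, the sets of the third kind are nested for each $k$ and have at most $(K+1)(n+1)$ traces. Thus $\ln\Pi\le Cv_n$.

Fix a function $f$ with $|f_i|\le R$ and $\langle f^2\rangle\le1$. Each variable $w_Jf_J1_S(J)$ has variance at most $\bar w$. When $nt^2\ge8\bar w$, symmetrization [20, Lemma 2.3.7] gives
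$$
\Pr\Big(\sup_{S\in\mathcal S}|\langle f1_S\rangle_n-\langle f1_S\rangle|>t\Big)\le4\Pr\Big(\sup_{S\in\mathcal S}\Big|\sum_j\epsilon_jw_{J_j}f_{J_j}1_S(J_j)\Big|>\frac{nt}4\Big),
$$
where the $\epsilon_j$ are independent random signs. By Chernoff's inequality,
$$
\Pr(\langle f^2\rangle_n>2)\le e^{-n/(3\bar wR^2)}\le e^{-nt^2/(3\bar w)} .
$$
When $\langle f^2\rangle_n\le2$, we have $\sum_jw_{J_j}^2f_{J_j}^2\le2n\bar w$. Hoeffding's inequality, conditional on the draws, and a union bound over the traces then bound the unsymmetrized probability by $12\Pi e^{-nt^2/(64\bar w)}$.

Apply this to $f_i=\mathbf v^\top\mathbf x_i$ and $f_i=(\mathbf v^\top\mathbf x_i)^2/R$, with $\mathbf v$ in a $1/4$-net of the unit sphere of size at most $9^d$. Passing from the net to the sphere costs a factor of at most 2. With probability at least $1-\delta$, simultaneously for all $S\in\mathcal S$,
$$
\|\langle1_S\mathbf x\rangle_n-\langle1_S\mathbf x\rangle\|\le2t,\qquad
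\|\langle1_S\mathbf x\mathbf x^\top\rangle_n-\langle1_S\mathbf x\mathbf x^\top\rangle\|\le2Rt .
$$
To finish, write $r_{ik}r_{il}$, $r_{ik}$ and $a_{ik}/q_k$ as integrals of the indicators of their level sets, over $[0,\Lambda^2]$, $[0,\Lambda]$ and $[0,A]$ respectively. □

*Proof of Theorem 3.* Put $\eta=\varepsilon/\sqrt\gamma<1$ and $t=\eta\lambda^2/(10^4R\Lambda^2A)$. Condition (5) allows us to apply Lemma 3. Let $\mathcal G$ be its event. The first two steps take place on $\mathcal G$.

*Step 1: existence.* Put $r_{ik}(\Delta)=p_{ik}(\hat{\boldsymbol\beta}+\Delta)/q_k$. By the score equation, the gradient of $-\ell_a^*(\hat{\boldsymbol\beta}+\Delta)$ on $\mathcal H$ is $\Psi(\Delta)-\xi$, where
$$
\Psi_k(\Delta)=\langle\{r_k(\Delta)-r_k\}\mathbf x\rangle_n .
$$
The derivative of $\Psi$ is the operator $T_n(\Delta)$ built from $\mathbf U_{kl}(\Delta)=\langle r_k(\Delta)r_l(\Delta)\mathbf x\mathbf x^\top\rangle_n$.

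Lemma 3 gives $\|\mathbf U_{kl}(\mathbf 0)-\langle r_kr_l\mathbf x\mathbf x^\top\rangle\|\le2\cdot10^{-4}\eta\lambda$. By (A.4), the same bound holds for the operator norm of $T_n(\mathbf 0)-T$. On the ball $|\Delta|_\infty\le\eta/(100R)$, each product $r_{ik}(\Delta)r_{il}(\Delta)$ is within a factor $e^{\eta/25}$ of $r_{ik}r_{il}$. Throughout this ball, therefore,
$$
(1-\eta/20)T\preceq T_n(\Delta)\preceq(1+\eta/20)T,\qquad\|\mathbf U_{kl}(\Delta)\|\le1.05\Lambda^2. \tag{A.6}
$$
Lemma 2 now gives
$$
|T_n(\Delta)^{-1}\xi|_\infty\le5\Lambda^2\lambda^{-2}\cdot4At=\eta/(500R).
$$

Consider the differential equation $\Delta'(s)=T_n\{\Delta(s)\}^{-1}\xi$ with $\Delta(0)=\mathbf 0$. Its vector field is smooth on the ball, and the last bound keeps the solution in the interior for $0\le s\le1$. Along the solution, $\Psi\{\Delta(s)\}=s\xi$. Thus $\tilde\Delta=\Delta(1)$ is a stationary point, and $\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}+\tilde\Delta$ is a global maximizer by concavity. It is unique up to shifts because $T_n(\tilde\Delta)$ is positive definite on $\mathcal H$.

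*Step 2: linearization.* Put $\Delta^\circ=T^{-1}\xi$, so that $\sqrt n\|\Delta^\circ\|_\Omega=\|\mathbf Z\|$. By (A.6), the operator $T^{1/2}\{T_n(\Delta)^{-1}-T^{-1}\}T^{1/2}$ has norm at most $\eta/19$ on the ball. Integrating the differential equation yields
$$
\|\tilde\Delta-\Delta^\circ\|_M\le(\eta/19)\|\Delta^\circ\|_M. \tag{A.7}
$$

Let $c_{ik}$ correspond to $\tilde\Delta$, so that $|c_{ik}|\le b:=\eta/50$. Put $\sigma_i^2=\sum_k\hat p_{ik}c_{ik}^2$ and $D_i=\ln\sum_k\hat p_{ik}e^{c_{ik}}$. Then $p_{ik}(\tilde{\boldsymbol\beta})=\hat p_{ik}e^{c_{ik}-D_i}$. The inequality $0\le e^u-1-u\le u^2$ for $|u|\le1$ gives $0\le D_i\le\sigma_i^2\le b^2$ and
$$
|e^{c_{ik}-D_i}-1-c_{ik}|\le D_i+(c_{ik}-D_i)^2\le2\sigma_i^2+2b|c_{ik}| .
$$
The $L^2(\hat{\mathbf p}_i)$ norm of this remainder is at most $4b\sigma_i$. Since $\omega_k\hat p_{ik}\le\omega_+\Lambda$ and $\langle\sigma^2\rangle=\|\tilde\Delta\|_M^2$, we obtain
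$$
\big|\mathcal E_\omega(\tilde{\boldsymbol\beta})^{1/2}-\|\tilde\Delta\|_\Omega\big|\le4b\sqrt{\omega_+\Lambda}\,\|\tilde\Delta\|_M .
$$
Combining this with (A.7) and Lemma 1 gives
$$
\big|\mathcal E_\omega(\tilde{\boldsymbol\beta})^{1/2}-\|\Delta^\circ\|_\Omega\big|\le\eta\sqrt{\omega_+\Lambda}\,\|\Delta^\circ\|_M\le\eta\sqrt\gamma\,\|\Delta^\circ\|_\Omega .
$$
This proves (6).

*Step 3: expectation.* Write $\mathbf Z/\sqrt\tau=\sum_j\mathbf X_j$, where $\mathbf X_j=(w_{J_j}\mathbf h_{J_j}-\langle\mathbf h\rangle)/\sqrt{n\tau}$. These vectors are independent and centered, with $\mathbb E\|\mathbf X_j\|^2=1/n$ and $\|\mathbf X_j\|\le L$. Expanding the fourth power gives $\mathbb E\|\mathbf Z\|^4\le(3+L^2)\tau^2$. Hence $\mathbb E(\|\mathbf Z\|^21_{\mathcal G^c})\le\tau\sqrt{\delta(3+L^2)}$, and (7) follows from (6).

*Step 4: distribution.* We use Lindeberg's replacement method. Let $\mathbf Y_j$ be independent centered Gaussian vectors with the covariance of $\mathbf X_j$. Then $\mathbb E\|\mathbf Y_j\|^4\le3/n^2$. Since $n^{-1/2}\le L$, it follows that $\sum_j\mathbb E(\|\mathbf X_j\|^3+\|\mathbf Y_j\|^3)\le4L$.

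For $s>0$, let $F_s$ be the convolution of $F$ with the $\mathbb N(0,s^2)$ density, and put $H(\mathbf v)=F_s(\sqrt{s^2+\|\mathbf v\|^2})$. Then $|H(\mathbf v)-F(\|\mathbf v\|)|\le2s$. For $j=1,2,3$, the $j$th derivative of $F_s$ and the $j$th derivatives of $\sqrt{s^2+\|\mathbf v\|^2}$ along unit directions are bounded by $Cs^{1-j}$. The third directional derivatives of $H$ are therefore bounded by $Cs^{-2}$ in every dimension.

Replace the $\mathbf X_j$ by the $\mathbf Y_j$ one at a time. The first and second order Taylor terms have equal expectations, so
$$
\Big|\mathbb EF\Big(\big\|\textstyle\sum_j\mathbf X_j\big\|\Big)-\mathbb EF\Big(\big\|\textstyle\sum_j\mathbf Y_j\big\|\Big)\Big|\le4s+CL/s^2 .
$$
Take $s=L^{1/3}$. By (6), replacing $\|\mathbf Z\|/\sqrt\tau$ by $\{n\mathcal E_\omega(\tilde{\boldsymbol\beta})/\tau\}^{1/2}$ changes the expectation by at most $\varepsilon+2\delta$. This proves (8). □

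### Proof of Remark 1

*Proof.* Work under $\boldsymbol\beta_0=\mathbf 0$, and denote the information matrix by $\mathbf M^\circ$. By Chebyshev's inequality, the gradient $\mathbf g$ of $\ell_a^*$ at $\hat{\boldsymbol\beta}$ is $O_P(n^{-1/2})$, and the negative Hessian there is $\mathbf M^\circ+O_P(n^{-1/2})$. The third derivatives are bounded by a multiple of $\langle\|\mathbf x\|^3\rangle_n=O_P(1)$. The negative Hessian is thus $\mathbf M^\circ+o_P(1)$ uniformly over $\|\Delta\|\le n^{-1/4}$. The differential equation of Step 1 gives $\tilde\Delta=(\mathbf M^\circ)^{-1}\mathbf g+o_P(n^{-1/2})$.

With $t_i=\|\mathbf x_i\|\|\tilde\Delta\|$, the error in linearizing $\mathbf p_i$ is bounded by a multiple of $\min(t_i,t_i^2)\le t_i^{3/2}$. Its mean square is therefore $O_P(n^{-3/2})$. Consequently $\{n\mathcal E(\tilde{\boldsymbol\beta})\}^{1/2}=\|\mathbf Z\|+o_P(1)$. The matrices $\mathbf V$ are bounded, and Lyapunov's central limit theorem applies along every subsequence on which they converge. □

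### Proof of Theorem 4

*Proof.* Since $\langle1/w\rangle=1$, the Cauchy–Schwarz inequality gives $\langle w\|\mathbf h\|^2\rangle\ge\langle\|\mathbf h\|\rangle^2$, with equality for (9). This is the argument of [1, 2]. If some but not all $\mathbf h_i$ vanish, mixtures of (9) with the uniform probabilities approach the bound. If all vanish, then $\tau=0$. Invariance to the model constraint was shown at the start of this appendix.

Put $\chi_i^2(\mathbf a)=\sum_k(a_{ik}-\hat p_{ik})^2/q_k$. Apply Lemma 1 to the element of $\mathcal H$ with blocks $(a_{ik}-\hat p_{ik})\mathbf x_i/q_k$. This gives
$$
\omega_-\chi_i^2(\mathbf a)\|\mathbf x_i\|^2\le\|\mathbf h_i(\mathbf a)\|^2\le\omega_+\Lambda\lambda^{-1}\chi_i^2(\mathbf a)\|\mathbf x_i\|^2 .
$$
We have $\chi_i^2(\mathbf q)\le\Lambda-1$. Keeping only the term of the observed category gives
$$
\chi_i^2(\mathbf y)\ge\frac{(1-\Lambda q_{\max})^2}{q_{\max}}\ge\frac1{4q_{\max}} .
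$$
Therefore $\|\mathbf h_i(\mathbf q)\|^2\le4\gamma(\Lambda-1)q_{\max}\|\mathbf h_i(\mathbf y)\|^2$ for every $i$. The score equation gives $\langle\mathbf h(\mathbf y)\rangle=\mathbf 0$, so multiplying by $w_i$ and averaging proves (10). Taking infima gives (11). □

### Proof of Theorem 5

*Proof.* We use the following matrix Chernoff inequality [21]. If independent positive semidefinite $d\times d$ matrices have norm at most $\kappa$ and their sum has expectation $n\mathbf I$, then the smallest eigenvalue of the sum is below $n/2$ with probability at most $de^{-n/(8\kappa)}$. Hence the event $\mathcal G_s$ that $\langle\mathbf x\mathbf x^\top\rangle_n\succeq\mathbf I/2$ in step $s$ has probability at least $1-\delta/m$. Let $\mathcal G=\bigcap_s\mathcal G_s$.

Condition on the steps before $s$. Let $\Delta\in\mathcal H$ represent $\tilde{\boldsymbol\beta}^{(s)}-\hat{\boldsymbol\beta}$, and let $\xi$ be as in (A.5). Consider $-\ell_a^*$ along the segment from $\hat{\boldsymbol\beta}$ to $\tilde{\boldsymbol\beta}^{(s)}$, which lies in $\mathcal B$. Its derivative is $-(\xi,\Delta)$ at the start and is nonpositive at the end. On $\mathcal G_s$, its second derivative is at least $|\Delta|_2^2/(2B)$ by (A.1). Thus $|\Delta|_2\le2B|\xi|_2$.

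Along the same segment, the derivative of the fitted probabilities satisfies
$$
\sum_k\dot p_{ik}^2/q_k\le B\operatorname{Var}_{\mathbf p_i}(\mathbf u_i)\le B^2\operatorname{Var}_{\mathbf q}(\mathbf u_i).
$$
Since $\langle\operatorname{Var}_{\mathbf q}(\mathbf u)\rangle=|\Delta|_2^2$, we get $\mathcal R(\tilde{\boldsymbol\beta}^{(s)})\le B^2|\Delta|_2^2\le4B^4|\xi|_2^2$ on $\mathcal G_s$. Independence of the draws gives
$$
\mathbb E|\xi|_2^2\le\frac1n\langle w\|\mathbf x\|^2\chi^2(\mathbf a)\rangle\le\frac\kappa n\langle\chi^2(\mathbf a)\rangle,
$$
with $\chi_i^2(\mathbf a)$ as in the preceding proof. The average $\langle\chi^2(\mathbf a)\rangle$ is at most $B-1$ for $s=1$ and equals $\mathcal R(\tilde{\boldsymbol\beta}^{(s-1)})$ for $s>1$. Iterating the conditional expectations completes the proof. □
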